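# Least complexity of specific pseudo-independent models: linear bounds for uniform non-binary marginals

Claude

*Autonomous unpublished manuscript*

## Abstract

In a pseudo-independent (PI) model, variables that show marginal independency are nevertheless collectively dependent. Lee and Xiang proved that, under a composition assumption, an atomic partial PI model is specified by its block marginals and ∏(Dᵢ − 1) joint parameters, where Dᵢ is the cardinality of the i-th variable. Their derivation uses linear equations only. This study asks how far the number of joint parameters can fall for a specific model when the nonnegativity of probability is used as well. For full PI models on n variables, each uniform on a fixed number D ≥ 3 of values, the least possible number is Θ(n), compared with (D − 1)ⁿ in the formula. The upper bound is attained by specially constructed Latin hypercubes. The linear lower bound holds for every full PI model whose marginal probabilities lie between δ and 1/2 − δ, for fixed δ > 0. It extends to atomic partial PI models with positive block marginals, counting the singleton blocks of this kind. The threshold 1/2 is exact: if every variable has a value of probability at least 1/2, some full PI model needs only one joint parameter.

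## 1. Introduction

Algorithms that learn a probabilistic network one link at a time rely on dependency being visible in small sets of variables. PI models violate this assumption [2]. In a full PI model, the variables of every proper subset are independent, although the whole domain is not. In a partial PI model, dependency is also allowed inside the blocks of a partition.

To weigh such a model against simpler ones, one needs its complexity, the number of parameters from which all the others can be derived. Following earlier work [3], Lee and Xiang [1] obtained the upper bound

$$\prod_{i=1}^n (D_i-1)+\sum_{j=1}^m (D_{B_j}-1) \tag{1}$$

for atomic partial PI models in which composition holds in every proper subset. Here $D_{B_j}$ is the number of configurations of block $B_j$. The product counts joint parameters and the sum counts marginal parameters. Parameterizations of general marginal independence models were found later [4,5]. These results describe a family of models as a whole.

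Lee and Xiang remark that a specific model may need fewer parameters if domain knowledge is available. Such savings can also occur without domain knowledge. Their definition allows a parameter to be derived through the axioms of probability, and one of these is nonnegativity. For instance, if one joint parameter uses up a marginal probability, all other joint parameters contributing to that marginal are zero. The question is how far such deductions can propagate through an exponentially large table.

The closest earlier notion is the critical set, a minimal set of entries that determines a Latin square. Hatami and Qian [6] showed that critical sets in squares of order D have size Ω(D²). That setting has three variables, growing cardinality and 0–1 tables. Here the cardinality is fixed, the number of variables grows, and all competing real tables must be excluded. We know of no earlier nontrivial lower bound in this setting, nor of a linear upper bound for general D.

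This study gives both. Theorem 9 is a linear lower bound for marginal probabilities bounded away from 0 and bounded below 1/2. Theorem 16 matches it, up to a constant depending on D, for uniform marginals on every D ≥ 3. The joint term of (1) is exact for strictly positive models (Lemma 4), so the improvement necessarily concerns models with zeros.

## 2. Background

Let $V=\{X_1,\dots,X_n\}$, where $n\ge3$ and $X_i$ has $D_i\ge2$ values. As in [1], configurations are the *cells* of a hypercube. A *table* is a real function on the cells. A *line* is the set of cells obtained by varying one coordinate and fixing the others.

Let $B_1,\dots,B_m$ ($m\ge2$) partition V, and let $P=P_1\cdots P_m$ be a product of distributions on the blocks. **These block marginals are assumed strictly positive throughout.**

**Definition 1** (PI family). A table is *null* if it sums to zero on every line. The family $\mathcal F(P)$ consists of the nonnegative tables Q for which $Q-P$ is null.

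Thus $\mathcal F(P)$ is the set of distributions that agree with P on every proper subset of V. By [1, Lemma 28], an atomic partial PI model with composition in every proper subset belongs to the family of its block marginals. The next lemma gives the converse that we need.

**Lemma 2** (Collective dependency in the family). *Under every $Q\in\mathcal F(P)$ other than P, the variables of V are collectively dependent. That is, $Q(A\mid V\setminus A)=Q(A\mid A')$ holds for no nonempty $A\subsetneq V$ and $A'\subsetneq V\setminus A$.*

**Proof.** Suppose it holds, and take $X\in A$ and $Y\notin A\cup A'$. Then X and Y are independent given all other variables, so
$$Q=P(V\setminus\{X\})\,P(V\setminus\{Y\})\,/\,P(V\setminus\{X,Y\}).$$
If X and Y lie in different blocks, the right side is P. If both lie in $B_1$, say, it is a function of $B_1$ times $P_2\cdots P_m$, and marginalization shows that this function is $P_1$. In both cases $Q=P$. □

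With singleton blocks, the members other than P are therefore exactly the full PI models with the given marginals. With larger blocks, the remaining hypotheses of [1] concern only proper subsets, so they hold for all these members or for none.

**Definition 3** (Specific joint complexity). A set S of cells *specifies* $Q\in\mathcal F(P)$ if no other member of $\mathcal F(P)$ agrees with Q on S. The least size of such a set is denoted by $\lambda(Q)$.

The set S may depend on Q. Since $\mathcal F(P)$ is convex, excluding P as a competitor would not change $\lambda(Q)$.

Fix a cell $x^*$, and call the cells that differ from it in every coordinate the *corner*. The hypercube elimination of [1] shows that each assignment of real numbers to the corner extends to exactly one null table T. Applying the line sums once in each coordinate also gives

$$T(x^*)=(-1)^n\sum_{x\in\text{corner}}T(x). \tag{2}$$

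**Lemma 4** (Positive models). *Always $1\le\lambda(Q)\le\prod_i(D_i-1)$. The upper bound is attained if Q is strictly positive.*

**Proof.** The corner specifies Q. On any smaller set some nonzero null table vanishes, and a small multiple of it can be added to a positive Q. Applied to P, this also shows that $\mathcal F(P)$ is infinite, so the empty set specifies nothing. □

The other extreme occurs too. The argument uses nonnegativity on a corner, as do the Fréchet-type bounds in [7].

**Lemma 5** (Majority values). *Let $P=p_1\cdots p_n$, and suppose each $X_i$ has a value $x_i^*$ with $p_i(x_i^*)\ge1/2$. Then some full PI model $Q\in\mathcal F(P)$ has $\lambda(Q)=1$.*

**Proof.** Put $U_i(x_i^*)=p_i(x_i^*)-1$ and $U_i(a)=p_i(a)$ for the other values. Then $U_i$ sums to zero and $|U_i|\le p_i$. Hence $Q=P-U_1\cdots U_n$ belongs to $\mathcal F(P)$ and vanishes on the corner. If $Q'\in\mathcal F(P)$ agrees with Q at $x^*$, then $Q'-Q$ is nonnegative on the corner and sums to zero there by (2). So it vanishes on the corner, and hence everywhere. □

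## 3. Lower bound for PI models with balanced variables

We show that deductions cannot propagate far when no value has a majority. Given a small set of specified cells, we construct another model that agrees on them and is positive away from them.

**Definition 6** (Balanced variables and spread sets). For $\delta>0$, a variable is *δ-balanced* if each value has probability in $[\delta,\,1/2-\delta]$. A set Z of configurations is *C-spread* if, for every $t\ge1$, any t of its points are nonconstant in at least $C(t-1)$ coordinates.

A δ-balanced variable has between 3 and $1/\delta$ values. Distinct points of a C-spread set have Hamming distance $d(s,s')\ge C$. In the next two lemmas, I indexes δ-balanced variables with marginals $p_i$, and Z is a nonempty C-spread set of their configurations.

We use the following experiment. Given a configuration s, choose independently for each i a *partner* $b_i\ne s_i$, with probability $p_i(b_i)/(1-p_i(s_i))$. Each possible partner has probability at least δ. An *observation of rate q* reveals each unordered pair $y_i=\{s_i,b_i\}$ independently with probability q.

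**Lemma 7** (Decoding a spread set). *There is a randomized decoder that, for every $s\in Z$, recovers s from an observation of rate q with error probability at most $\exp(-\delta^3Cq)$.*

**Proof.** By the minimax theorem, it suffices to bound the least average error under each prior distribution on Z. Fix a prior and a set J of revealed coordinates. Let $w_y(s)$ be the joint probability of s and the revealed pairs y. The best success probability is $g(J)=\sum_y\max_s w_y(s)$.

For a nonnegative function w on Z, put
$$m_i(w)=\max\{\min(w(s),w(s')):s_i\ne s_i'\},$$
with value zero if there is no such pair. The set $\{s:w(s)>t\}$ is nonconstant in coordinate i exactly when $m_i(w)>t$. Integrating the spread condition over $0\le t<\max w$ gives
$$\sum_i m_i(w)\ge C\Big(\sum_s w(s)-\max_s w(s)\Big).$$
Therefore $h_i(J)=\sum_y m_i(w_y)$ satisfies

$$\sum_i h_i(J)\ge C(1-g(J)). \tag{3}$$

For $i\notin J$ we claim

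$$h_i(J\cup\{i\})\le\delta^{-2}h_i(J),\qquad g(J\cup\{i\})-g(J)\ge\delta\,h_i(J). \tag{4}$$

The first inequality holds because coordinate i has fewer than $\delta^{-2}$ possible pairs, and revealing one can only decrease each weight $w_y(s)$.

For the second, fix y with $m_i(w_y)>0$ and let s maximize $w_y$. Some $s'$ with $s_i'\ne s_i$ has $w_y(s')\ge m_i(w_y)$. Guess s if the new pair contains $s_i$, and $s'$ otherwise. This is always correct for s. It is correct for $s'$ with probability at least δ, because a third value is available as its partner. Summing over y proves (4).

Let $G(q)=\mathbb E\,g(J)$ at rate q. The Margulis–Russo differentiation formula [8], with (3) and (4), gives
$$G'(q)=\sum_i\mathbb E\,[g(J\cup\{i\})-g(J\setminus\{i\})]\ge\delta^3\sum_i\mathbb E\,h_i(J)\ge\delta^3C(1-G(q)).$$
Integration proves the lemma. □

Call a function of the variables in I *centered* if it has $p_i$-mean zero on every line in direction i, for every i. Let $\mathcal H$ be the space of centered functions. Let N be the set of configurations at distance at most 1 from Z.

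**Lemma 8** (Positive interpolation). *If C is large enough in terms of δ, there is a linear map $R:\mathcal H\to\mathcal H$ with $Rf=f$ on Z such that, whenever $f\ge-1$,*
$$Rf\ge-1\ \text{ on }N,\qquad Rf>-1\ \text{ outside }N.$$

**Proof.** All norms in this proof are maximum norms. We write $o(1)$ for a quantity bounded by a function of C and δ alone that tends to zero as $C\to\infty$.

*Step 1: one point.* Put $\rho=(1-2\delta)/(1+2\delta)$. For $s\in Z$ define
$$k_{s,i}(a)=\begin{cases}1,&a=s_i,\\-p_i(s_i)/(1-p_i(s_i)),&a\ne s_i,\end{cases}\qquad K_s(x)=\prod_i k_{s,i}(x_i).$$
Each $k_{s,i}$ has mean zero, and $|k_{s,i}(a)|\le\rho$ for $a\ne s_i$. If $f\in\mathcal H$ and $f\ge-1$, then $|f(s)|\le(1-p_i(s_i))/p_i(s_i)$ for every i. Consequently

$$|f(s)|\le1/\delta,\qquad |f(s)K_s(x)|\le\rho^{\,d(x,s)-1}\quad(x\ne s). \tag{5}$$

So $f(s)K_s$ would serve if Z were a single point. In general many of these functions may overlap, and we use the decoder to separate them.

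*Step 2: separating the points.* Choose an integer $L=L(\delta)\ge1$ with $\delta^{1/L}\ge\rho^{1/2}$. Draw all the pairs $y_i$ from s, and independently give each coordinate a uniform color in $\{0,\dots,L\}$. For $l=1,\dots,L$, run the decoder of Lemma 7, with $q=1/(L+1)$, on the pairs of color l. *Success* means that all L runs return s. It has probability $1-o(1)$.

Write $x\in y$ if $x_i\in y_i$ for all i, and define
$$\theta_s(x)=\Pr[\text{success}\mid x\in y],\qquad \theta_{s,i}(x)=\Pr[\text{success}\mid x\in y,\ i\text{ has color }0].$$
No run sees color 0, so $\theta_{s,i}$ does not depend on $x_i$. These functions have four properties.

- (a) $K_s\theta_s$ is centered, and $\theta_{s,i}\prod_{j\ne i}k_{s,j}$ is centered in the variables other than i.
- (b) $\theta_{s,i}\le(L+1)\theta_s$.
- (c) $\theta_s(x)=1-o(1)$ when $d(x,s)\le1$, and $\theta_{s,i}(s)=1-o(1)$.
- (d) For every x, $\ \sum_{s\in Z}\rho^{\,d(x,s)/2}\theta_s(x)\le L$.

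For (a), let $\chi_i$ equal 1 at $s_i$, equal $-p_i(s_i)/p_i(b_i)$ at the partner $b_i$, and vanish elsewhere. Each $\chi_i$ has mean zero, and
$$K_s(x)\theta_s(x)=\mathbb E\Big[\mathbf 1_{\text{success}}\prod_i\chi_i(x_i)\Big].$$
Conditioning on color 0 at i and omitting $\chi_i$ gives the second assertion. Properties (b) and (c) hold because the events conditioned on have probability $1/(L+1)$ or at least δ.

For (d), fix the coloring. Let $d_l$ count the coordinates of color l where x and s differ. Suppose the pairs are drawn from x instead of s. With probability at least $\delta^{d_l}$, all pairs of color l contain the corresponding values of s. Given this event, those pairs have the same distribution as in the definition of $\theta_s(x)$. Some $l\ge1$ has $d_l\le d(x,s)/L$. So, for this coloring,
$$\rho^{\,d(x,s)/2}\Pr[\text{success}\mid x\in y]\le\sum_{l=1}^L\Pr[\text{run }l\text{ returns }s\text{ on pairs drawn from }x].$$
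The right side sums over s to at most L. Averaging over colorings proves (d).

*Step 3: extension from N.* Let $\mathcal D$ be the space of functions on N with mean zero on each line through a point of Z. For $u\in\mathcal D$ put
$$u_{s,i}(a)=u(s^{i\to a})-u(s)k_{s,i}(a),$$
where $s^{i\to a}$ is s with coordinate i set to a. This function has mean zero, vanishes at $s_i$, and has norm at most $2\|u\|$. Define
$$\Psi_su(x)=u(s)K_s(x)\theta_s(x)+\sum_i u_{s,i}(x_i)\,\theta_{s,i}(x)\prod_{j\ne i}k_{s,j}(x_j),\qquad \Psi=\sum_{s\in Z}\Psi_s.$$
By (a), $\Psi u\in\mathcal H$. At most $d=d(x,s)$ terms of the sum over i are nonzero, so (b) gives
$$|\Psi_su(x)|\le\big(\rho^d+2d(L+1)\rho^{d-1}\big)\theta_s(x)\|u\|.$$
The factor in parentheses is at most a constant depending on δ times $\rho^{3d/4}$. By (d), there is therefore $A=A(\delta)$ such that

$$\sum_{s:\ d(x,s)\ge t}|\Psi_su(x)|\le A\rho^{t/4}\|u\|\qquad(t\ge0). \tag{6}$$

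In particular $\|\Psi\|\le A$. At most one point of Z is at distance less than C/2 from x, and all the others together contribute $o(1)\|u\|$.

If $d(x,s)\le1$, then $\Psi_su(x)=u(x)+o(1)\|u\|$ by (c). Hence the map $\Psi_N:u\mapsto(\Psi u)|_N$ on $\mathcal D$ differs from the identity by $o(1)$ in operator norm. For large C it is invertible, and its inverse also differs from the identity by $o(1)$.

*Step 4: the map R.* Given f, put $u(x)=f(s)K_s(x)$ whenever $d(x,s)\le1$ and $s\in Z$. Set $Rf=\Psi\Psi_N^{-1}u$. This is linear in f and equals u on N, so it equals f on Z.

Now let $f\ge-1$. By (5), $u\ge-1$ and $\|u\|\le1/\delta$. Every $u_{s,i}$ is zero, so (5) and (6) give $|\Psi u|\le\rho+o(1)$ outside N. Finally, $\|Rf-\Psi u\|=o(1)$. Thus $|Rf|<1$ outside N for large C. □

We can now state the general lower bound.

**Theorem 9** (Linear lower bound). *For each $\delta>0$ there is $C=C(\delta)$ such that, if r blocks of P are single δ-balanced variables, then*
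$$\lambda(Q)>r/C\qquad\text{for every }Q\in\mathcal F(P).$$
*In particular, every full PI model on n δ-balanced variables needs more than n/C joint parameters.*

**Proof.** By Lemma 4 it suffices to consider a set S with $1\le|S|\le r/C$. Let I index the r balanced variables, and let Z be the projection of S on I.

If some $t\ge2$ points of Z are nonconstant in fewer than $C(t-1)$ coordinates, delete those coordinates from I and project again. The t points merge, so $|I|-C|Z|$ does not decrease. (This resembles the merging of nearby subcubes in bootstrap percolation [9].) The process ends with a C-spread set Z and $|I|\ge C|Z|\ge C$.

Write $Q=P(1+f)$ and $P=P_IP_{I^c}$. For each configuration z of the variables outside I, the function $f(\cdot,z)$ is centered and at least −1. Put
$$Q'(\cdot,z)=P(\cdot,z)\big(1+Rf(\cdot,z)\big).$$
The table $Q'-P$ has zero line sums in the directions in I because R maps into $\mathcal H$. It has zero line sums in the other directions because R is linear and does not depend on z. By Lemma 8, $Q'$ belongs to $\mathcal F(P)$, agrees with Q on S, and is positive at every cell whose projection lies outside N.

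For large C,
$$\dim\mathcal H\ge2^{|I|}>|I|^2/\delta\ge|N|.$$
So some nonzero $h\in\mathcal H$ vanishes on N. Let $T_0$ be a nonzero null table on the variables outside I, or the constant 1 if there are none. For all sufficiently small ε, the tables $Q'+\varepsilon P_IhT_0$ belong to $\mathcal F(P)$ and agree with Q on S. Hence S does not specify Q. □

## 4. Full PI models of linear complexity

Fix $D\ge3$ and take the values of each variable to be $\mathbb Z_D$. A *Latin hypercube* is a 0–1 table with exactly one 1 on each line. Divided by $D^{n-1}$, it is a full PI model with uniform marginals.

The obvious candidate, $x_1+\dots+x_n=0$, fails for even $D\ge4$. Its support meets $(D/2)^{n-1}$ cosets of $\{0,D/2\}^n$. In each of them the zeros and ones can be exchanged, so each must contain a specified cell. We prevent this by inserting permutations between the additions.

**Definition 10** (Chain and trade). A *chain* is a sequence $\sigma_1,\dots,\sigma_k$ of permutations of $\mathbb Z_D$. With $c(u)=u+1$ and a word $y\in\mathbb Z_D^k$, put
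$$\pi_y=c^{y_k}\sigma_k\cdots c^{y_1}\sigma_1,\qquad \Lambda(a,y,b)=\mathbf 1[\pi_y(a)=b].$$
Then Λ is a Latin hypercube. A *trade* of a Latin hypercube is a null table that is nonnegative at its 0-cells. An *(a,b)-trade* of the chain is a trade of $\Lambda(a,\cdot,b)$.

The difference between a competing model and a Latin model is a trade. We repeatedly use the following consequence of the definition:

> (∗) On each line, a trade either vanishes, or is negative at the 1-cell and positive at some 0-cell.

Fixing the coordinates outside a consecutive part of a chain turns an (a,b)-trade into an (a′,b′)-trade of that part, for suitable a′ and b′.

**Lemma 11** (Breaking cosets). *Let σ be the cycle $(0\ 1\ \cdots\ \lfloor D/2\rfloor-1)$. If H is a subgroup of $\mathbb Z_D$ with $1<|H|<D$, then σ maps no coset of H onto a coset of H.*

**Proof.** The cosets are the residue classes modulo $e=D/|H|$, where $2\le e\le\lfloor D/2\rfloor$. The class of $j\in\{0,\dots,e-1\}$ contains $D-e+j$, which σ fixes. It also contains j, and $\sigma(j)\equiv j+1\pmod e$. □

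**Definition 12** (Window and segment). A *window* is the chain of length $w=D+D!$ consisting of D copies of σ followed by a *tail* $\tau_1,\dots,\tau_{D!}$. The tail is fixed so that the products $\tau_j\cdots\tau_1$ run through all permutations of $\mathbb Z_D$. A *segment* consists of D windows. A word is *quiet* if it is zero on the whole tail of at least one window.

**Lemma 13** (Support of a trade). *Every nonzero (a,b)-trade T of a segment is nonzero at some quiet word.*

**Proof.** Call a proper prefix u *live* if T is nonzero at some word extending it. For a live prefix, put
$$E(u)=\{\pi_y^{-1}(b):y\text{ extends }u,\ T(y)>0\}.$$
By (∗) in the last coordinate, this is a nonempty subset of $\mathbb Z_D\setminus\{a\}$. It can only shrink as u is extended.

Start with the empty prefix. Whenever a live extension by one window has a smaller set E, pass to it. This happens at most D − 2 times. We reach a live u of at most D − 2 windows such that $E(uv)=E(u)$ for every v in the nonempty set
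$$F=\{v\in\mathbb Z_D^w:uv\text{ is live}\}.$$

Fix $a'\in E(u)$. For $v\in\mathbb Z_D^w$, follow a and a′ through the chain along uv. Let $s_t$ and $s_t'$ be their images just before $v_t$ is added. These are distinct and depend only on $v_1,\dots,v_{t-1}$. Define *move t* to add $s_t'-s_t$ to $v_t$. It is a permutation of $\mathbb Z_D^w$.

Each move preserves F. Indeed, for $v\in F$ there is y extending uv with $T(y)>0$ and $\pi_y(a')=b$. After move t, the path of a joins the former path of a′ and ends at b. The new word is thus the 1-cell of a line through y, and T is negative there by (∗). So F is a union of orbits of the group generated by the moves.

Fix $v\in F$. Let $O_t$ be the orbit of $(v_1,\dots,v_{t-1})$ under the first t − 1 moves. Let $G_t$ be the graph formed by the edges $\{s_t,s_t'\}$ arising from prefixes in $O_t$. Let $H_t$ be the subgroup generated by the differences along these edges.

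We may pass to any prefix in $O_t$, apply move t, and return to the original prefix. Therefore

$$O_{t+1}=O_t\times(v_t+H_t). \tag{7}$$

The graph $G_1$ is a single edge. Suppose $G_t$ is connected, so that its vertices lie in one coset of $H_t$. Its translates by the elements of $v_t+H_t$ then form a connected Cayley graph on a whole coset. By (7), $G_{t+1}$ is the image of this graph under the next permutation of the window. So $G_{t+1}$ is connected and has $|H_t|$ vertices, all in one coset of $H_{t+1}$.

It follows that $|H_{t+1}|\ge|H_t|$. Equality forces $H_{t+1}=H_t$, and forces that permutation to map a coset onto a coset. Since $|H_1|\ge2$, Lemma 11 gives $H_t=\mathbb Z_D$ for all $t\ge D$. By (7), the orbit of v contains a word whose tail is zero. This word lies in F, which proves the lemma. □

Let $\mathcal U$ be the space of real D × D matrices with zero diagonal and zero row and column sums, with the Euclidean norm. Permutations act on matrices by $(\pi M)(\pi i,\pi j)=M(i,j)$. This action is orthogonal and preserves $\mathcal U$.

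**Lemma 14** (Contraction). *There is $\gamma=\gamma(D)<1$ such that every (a,b)-trade T of a chain of ν segments satisfies, in the operator norm on $\mathcal U$,*
$$\Big\|\sum_yT(y)\,\pi_y\Big\|\le\gamma^{\nu}\sum_y|T(y)|.$$

**Proof.** Let $\Pi=D^{-1}\sum_{j=0}^{D-1}c^j$, an orthogonal projection on $\mathcal U$, and let $\Pi^\perp=\mathrm{Id}-\Pi$. Put
$$\Phi_y=(c^{y_k}\Pi^\perp\sigma_k)\cdots(c^{y_1}\Pi^\perp\sigma_1).$$
Expand $\pi_y$ using $c^{y_t}=c^{y_t}\Pi^\perp+\Pi$. Each term other than $\Phi_y$ is independent of some coordinate of y. Since T is null,

$$\sum_yT(y)\pi_y=\sum_yT(y)\Phi_y. \tag{8}$$

Always $\|\Phi_y\|\le1$. We claim that the inequality is strict for quiet y. Otherwise $\Pi^\perp\tau_{D!}\cdots\Pi^\perp\tau_1$ preserves the norm of some nonzero $M\in\mathcal U$. Each projection must then leave its argument unchanged, so $\Pi\pi M=0$ for every permutation π. Hence M sums to zero along every directed Hamiltonian cycle on $\mathbb Z_D$.

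This forces M = 0, a fact familiar from the travelling salesman problem [10], which we verify directly. Average over the cycles containing the arc (i,j). The other possible arcs are those that do not leave i, do not enter j, and differ from (j,i). Each occurs with probability 1/(D − 2), and their entries sum to $M(i,j)-M(j,i)$. Thus $(D-1)M(i,j)=M(j,i)$. Exchanging i and j and using $D\ge3$ gives M = 0, which proves the claim.

For one segment, Lemma 13 now gives $\sum_y|T(y)|\,\|\Phi_y\|<1$ whenever $\sum_y|T(y)|=1$. These normalized trades, over all a and b, form a compact set. So there is γ < 1 with
$$\sum_y|T(y)|\,\|\Phi_y\|\le\gamma\sum_y|T(y)|$$
for all (a,b)-trades of a segment.

For ν segments, bound $\|\Phi_y\|$ by the product of the norms for the individual segments. Apply the last inequality to one segment at a time, with the other coordinates fixed. Each application replaces one factor by γ. Together with (8), this proves the lemma. □

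The following lemma allows deductions to propagate.

**Lemma 15** (Two hyperplanes determine a long chain). *There is $\nu=\nu(D)$ such that the following holds for the chain of ν segments and all $a_0,b_0$. If a trade $T(a,y,b)$ of Λ vanishes on the hyperplanes $a=a_0$ and $b=b_0$, then T = 0.*

**Proof.** Fix $a\ne a_0$ and $b\ne b_0$, and form the matrix
$$M(i,j)=\sum_{y:\ \pi_y(a_0)=i,\ \pi_y(a)=j}T(a,y,b).$$
Its diagonal and its total sum are zero. If $\pi_y(a_0)=b$, the 1-cell on the line $(\cdot,y,b)$ lies in the first hyperplane, so T vanishes on that line by (∗). Hence row b of M is zero. The line $(a,y,\cdot)$ shows in the same way that column $b_0$ is zero. Let $\mathcal Z$ be the space of matrices with these four properties.

Write $M_{\mathcal U}$ for the orthogonal projection of M on $\mathcal U$. The matrix M is obtained by applying $\sum_yT(a,y,b)\pi_y$ to the matrix unit at $(a_0,a)$. The projection commutes with permutations, so Lemma 14 gives

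$$\|M_{\mathcal U}\|\le\gamma^\nu\sum_y|T(a,y,b)|. \tag{9}$$

Let $\ell(M)$ be the sum of row $b_0$ plus the sum of column b. We claim that $\ell(M')=0$ for every $M'\in\mathcal Z$ orthogonal to $\mathcal U$.

Such a matrix has the form $M'(i,j)=\alpha(i)+\beta(j)$ off the diagonal, and we may take $\alpha(b)=0$. Row b gives $\beta(j)=0$ for $j\ne b$. Column $b_0$ then gives $\alpha(i)=0$ for $i\ne b_0$. The total sum gives $\beta(b)=-\alpha(b_0)$. Thus row $b_0$ sums to $(D-2)\alpha(b_0)$ and column b sums to its negative, proving the claim.

By linear algebra, there is $C_0=C_0(D)$ with $|\ell(M)|\le C_0\|M_{\mathcal U}\|$ on $\mathcal Z$. With (9), this reads
$$\Big|\sum_yT(a,y,b)\big(\mathbf 1[\pi_y(a_0)=b_0]+\Lambda(a,y,b)\big)\Big|\le C_0\gamma^\nu\sum_y|T(a,y,b)|.$$
The inequality holds trivially when $a=a_0$ or $b=b_0$.

Sum over all a and b. The first indicator contributes zero, since it does not depend on b and T is null. The term Λ contributes $-\tfrac12\sum|T|$ by (∗). Hence
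$$\tfrac12\sum|T|\le C_0\gamma^\nu\sum|T|.$$
Any $\nu\ge1$ with $C_0\gamma^\nu<1/2$ forces T = 0. □

It remains to join overlapping intervals of variables, much as local conditions are joined for finitely correlated states on spin chains [11].

**Theorem 16** (Least complexity for uniform marginals). *For each $D\ge3$ there are constants $c_D,C_D>0$ such that, for all $n\ge3$,*
$$c_D\,n\le\min_Q\lambda(Q)\le C_D\,n,$$
*where Q ranges over the full PI models on n variables with uniform marginals on D values.*

**Proof.** These variables are δ-balanced for $\delta=\min(1/D,1/6)$, so Theorem 9 gives the lower bound.

For the upper bound, repeat the window periodically and cut the chain at length n − 2. Let $Q=\Lambda/D^{n-1}$. The *span* of a cell is the length of the shortest interval of positions containing all its nonzero coordinates. Take ν from Lemma 15, put $h=(\nu D+1)w+1$, and let S consist of the cells of span at most h. Then $|S|\le D^hn$.

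Suppose $Q'\in\mathcal F(P)$ agrees with Q on S. Then $T=Q'-Q$ is a trade. We show by induction on the span that it vanishes.

Let x have span greater than h, with first and last nonzero positions i and j. Strictly between them lie νD consecutive complete windows. Let y denote the coordinates of these windows. Keep all coordinates except $x_i$, y and $x_j$ at their values in x. The restricted Latin hypercube is
$$\mathbf 1[\pi_y(\varphi(x_i))=\psi(x_j)].$$
Here $\varphi(x_i)$ is the value entering these windows and $\psi(x_j)$ is the value required on leaving them. Both φ and ψ are bijections.

Cells of the restricted table with $x_i=0$ or $x_j=0$ have smaller span than x, so T vanishes on them. By Lemma 15, T vanishes on the whole restricted table, and in particular at x. Hence S specifies Q. □

**Corollary 17** (Critical sets). *For every fixed $D\ge3$ and every $n\ge3$, some Latin hypercube on $\mathbb Z_D^n$ is determined by O(n) of its 1-cells, even among all nonnegative tables with line sums 1.*

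**Proof.** Replace each cell of S by the 1-cell of a line through it, and apply (∗). □

For ternary variables a simpler model gives a small constant.

**Example 18** (Ternary variables). Let Q be uniform on the cells with $x_n=x_1+\dots+x_{n-1}$ in $\mathbb Z_3$. Given a trade, call $z\in\mathbb Z_3^{n-1}$ *settled* if the trade vanishes at the 1-cell above z. By (∗), z is settled as soon as two of its Hamming neighbors with different coordinate sums are settled.

Specify the 1-cells above $0,\ e_1+e_2,\ e_3+e_4,\dots$, and also above $e_{n-1}$ if n is even. This is the usual seed for two-neighbor bootstrap percolation [9]. It settles every $e_i$, and then every $2e_i$.

Continue by induction on the number of nonzero coordinates. A point containing both a 1 and a 2 is settled by the two neighbors obtained by erasing one or the other. A point whose nonzero coordinates are all equal is then settled by the other two points on the line that varies one of these coordinates.

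Hence $\lambda(Q)\le\lfloor n/2\rfloor+1$. For twenty variables, 11 joint parameters and the 40 marginal parameters specify the model, whereas (1) allows 1,048,576 joint parameters.

## 5. Conclusion

The joint term $\prod(D_i-1)$ of Lee and Xiang's formula is exact for every strictly positive model. For uniform marginals on a fixed number $D\ge3$ of values, nonnegativity can reduce it to order n, and no further. The linear lower bound holds for all δ-balanced marginals, while a value of probability at least 1/2 in every variable permits a model with a single joint parameter.

These results concern individual models, with the specified cells chosen to suit the model. They do not lower the dimension of the PI family. The constant $C_D$ comes from a compactness argument and has not been estimated. For balanced marginals that are not uniform, only the lower bound is proved here, and it remains open for which of them it is attained up to a constant.
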